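# Matrix GARCH Model: Stationarity and Inference up to the Integrated Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix GARCH model of Yu, Li, Jiang and Zhu describes the row and column volatilities of a matrix time series. They prove asymptotic normality of its quasi maximum likelihood estimator (QMLE) when the observations have more than twelve moments, taking stationarity and identifiability as hypotheses. We show that two moments of the observations and four of the innovations suffice. The first requirement is equivalent to $\alpha+\beta<1$ in the trace equation, and the exponent two cannot be lowered if the root-$T$ limit is to be nonsingular. For innovations with a positive density, we prove existence, uniqueness in law and geometric mixing of the stationary solution on an explicit region containing all admissible parameters with $\alpha+\beta\le1$. We also derive identifiability from rank and sign conditions. In this setting, with invertible coefficient matrices, we then treat the integrated case $\alpha+\beta=1$. There the score can have infinite variance, yet the sandwich-studentized QMLE remains asymptotically standard normal. A weighted QMLE extends the studentized limit to the rest of the region.

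***Keywords:*** geometric ergodicity; infinite information; integrated GARCH; matrix GARCH model; quasi maximum likelihood estimator.

## 1 Introduction

Financial returns are often indexed in two ways, for instance by sector and by market. Yu et al. (2023) model the volatility of such data with two trace-normalized BEKK recursions (Engle and Kroner, 1995) and one scalar GARCH recursion, with coefficients $\alpha$ and $\beta$, for the total variance. They obtain consistency of the QMLE under $E\|X_t\|^{8+s}<\infty$ and asymptotic normality under $E\|X_t\|^{6(2+s)}<\infty$, where $s>0$. Stationarity, ergodicity, identifiability and nonsingularity of the information matrices are assumed. They suggest that the moment requirements might be reduced, and note that the usual route to stationarity does not appear to work. Our comparisons are with the arXiv version of their paper.

For univariate GARCH models, including integrated ones, no moment restriction on the observations is needed (Berkes et al., 2003; Francq and Zakoïan, 2004). Models of BEKK type are harder. Comte and Lieberman (2003) use eight moments, Hafner and Preminger (2009) use six, and Bardet and Wintenberger (2009) use four under Lipschitz conditions. For the related tensor BEKK model, Gong and Jiang (2026) prove consistency under a fractional moment, verify their conditions for normality under six moments, and estimate the asymptotic covariance under eight. Avarucci et al. (2013) exhibit a real obstacle: in the BEKK-ARCH(1) model, the score can have infinite variance when the observations do.

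In this paper, we first prove stationarity and identifiability of the matrix GARCH model under primitive conditions, for innovations with a positive density. Second, we show that the consistency and normality theorems of Yu et al. (2023) remain true when their moment conditions on $X_t$ are deleted, provided that the innovations have four moments for normality. Third, we treat the boundary $\alpha+\beta=1$, under the primitive conditions and with invertible coefficient matrices. The obstacle just described does occur there, and the QMLE can converge faster than $\sqrt T$ in some directions. We prove that the usual sandwich confidence ellipsoid is nevertheless valid. Finally, we give a weighted QMLE for the rest of our stationarity region.

Section 2 presents the model and its stationarity. Section 3 studies the QMLE, Section 4 studies its weighted version, and Section 5 concludes. All proofs are in the supplementary materials that follow.

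We write $\|\cdot\|$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, $\preceq$ for the semidefinite order, and $\partial_h$ for the derivative in the parameter direction $h$. Matrix square roots are symmetric. The dimensions $m,n$ are fixed. The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line.

## 2 Matrix GARCH Model

The $m\times n$ observations satisfy
$$
X_t=U_t^{1/2}Z_tV_t^{1/2},\qquad U_t=\frac{y_tS_{1,t}}{\operatorname{tr}S_{1,t}},\qquad V_t=\frac{S_{2,t}}{\operatorname{tr}S_{2,t}},
$$
where
$$
\begin{aligned}
S_{1,t}&=A_0A_0'+A_1X_{t-1}X_{t-1}'A_1'+A_2S_{1,t-1}A_2',\\
S_{2,t}&=B_0B_0'+B_1X_{t-1}'X_{t-1}B_1'+B_2S_{2,t-1}B_2',\\
y_t&=w+\alpha\|X_{t-1}\|^2+\beta y_{t-1}.
\end{aligned}\tag{1}
$$
Let $\mathcal F_t=\sigma(X_j:j\le t)$. The state $s_t=(y_t,S_{1,t},S_{2,t})$ is $\mathcal F_{t-1}$-measurable. The vectors $z_t=\operatorname{vec}Z_t$ are i.i.d. with mean zero and identity covariance, and $z_t$ is independent of $\mathcal F_{t-1}$. Thus $\mathbf x_t=\operatorname{vec}X_t=\Sigma_t^{1/2}z_t$ with $\Sigma_t=V_t\otimes U_t$.

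Collect the free parameters in $\theta\in\mathbb R^p$. We call $\theta$ *admissible* if

- $w>0$, $\alpha\ge0$ and $0\le\beta<1$;
- $\rho(A_2)<1$ and $\rho(B_2)<1$;
- $A_0$ and $B_0$ are lower triangular, with positive diagonals and $(1,1)$ entries equal to one.

The true value $\theta_0$ is admissible throughout. Conditions on coefficients in our assumptions and theorems refer to $\theta_0$. A *stationary solution* is one for which $(X_t,s_t)_{t\in\mathbb Z}$ is strictly stationary.

**Assumption 2.1.** $z_t$ has a Lebesgue density that is positive almost everywhere.

**Assumption 2.2.** $E\log\{\beta+\alpha z_t'(V\otimes U)z_t\}<0$ for all positive semidefinite $U\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{n\times n}$ of unit trace.

Under Assumption 2.1, Jensen's inequality gives Assumption 2.2 whenever $\alpha+\beta\le1$. The latter assumption is open in $(\alpha,\beta)$, so it also covers values with $\alpha+\beta>1$. It does not restrict $A_1$ or $B_1$.

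**Theorem 1.** *(i) Under Assumptions 2.1–2.2, a stationary solution exists and is unique in law. It is ergodic and absolutely regular with geometric rate, and $E\|X_t\|^\nu<\infty$ for some $\nu>0$.*

*(ii) If Assumption 2.1 holds and $\alpha+\beta\le1$, then $P(\|X_t\|>x)\le Cx^{-2}$ for all $x>0$.*

*(iii) Any stationary solution has $E\|X_t\|^2<\infty$ if and only if $\alpha+\beta<1$.*

As for the BEKK model (Boussama et al., 2011), the state may be confined to a lower-dimensional set. Our proof does not need a recursion for $\Sigma_t$. It uses the fact that (1) is a stable linear filter of quadratic functions of the data.

## 3 Quasi Maximum Likelihood Estimation

Let $\Theta\ni\theta_0$ be a compact set of admissible parameters. Let $\Sigma_t(\theta)$ be computed from (1) using the infinite past, and set
$$
l_t(\theta)=\tfrac12\{\log\det\Sigma_t(\theta)+\mathbf x_t'\Sigma_t(\theta)^{-1}\mathbf x_t\}.
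$$
Let $\widetilde l_t(\theta)$ be the version started from $X_0=0$ and $s_0=0$. The QMLE $\widehat\theta$ minimizes $\sum_{t=1}^T\widetilde l_t(\theta)$ over $\Theta$. We write $l_t,\dot l_t,\ddot l_t$ for the value, gradient and Hessian of $l_t(\theta)$ at $\theta_0$, and put
$$
\Delta_t[h]=\Sigma_t^{-1/2}\,\partial_h\Sigma_t(\theta_0)\,\Sigma_t^{-1/2}.
$$

**Assumption 3.1.** $\{X_t\}$ is a stationary ergodic solution with $E\|X_t\|^\nu<\infty$ for some $\nu>0$.

**Assumption 3.2.** The only $\theta\in\Theta$ with $\Sigma_t(\theta)=\Sigma_t$ almost surely is $\theta_0$.

**Assumption 3.3.** We have $m,n\ge2$ and $\alpha>0$. The matrices $A_1,B_1$ are invertible and $A_2,B_2$ are nonzero. No other point of $\Theta$ arises from $\theta_0$ by multiplying some of $A_1,A_2,B_1,B_2$ by $-1$.

Theorem 1 verifies Assumption 3.1. Assumption 3.3 is a primitive substitute for Assumption 3.2, as the next result shows.

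**Proposition 1.** *Under Assumptions 2.1, 3.1 and 3.3, Assumption 3.2 holds, and $\Delta_t[h]=0$ almost surely only if $h=0$.*

Define $\mathcal C_0=E\ddot l_t$ and $\mathcal C_1=E\dot l_t\dot l_t'$ when they exist, and let
$$
\widehat{\mathcal C}_0=\frac1T\sum_{t=1}^T\frac{\partial^2\widetilde l_t(\widehat\theta)}{\partial\theta\,\partial\theta'},\qquad
\widehat{\mathcal C}_1=\frac1T\sum_{t=1}^T\frac{\partial\widetilde l_t(\widehat\theta)}{\partial\theta}\frac{\partial\widetilde l_t(\widehat\theta)}{\partial\theta'}.
$$

**Theorem 2.** *Under Assumptions 3.1–3.2, $\widehat\theta\to\theta_0$ almost surely.*

**Theorem 3.** *Suppose that Assumptions 3.1–3.2 hold, $\theta_0$ is interior to $\Theta$, $E\|Z_t\|^4<\infty$, and $\alpha+\beta<1$. Then $\mathcal C_0$ and $\mathcal C_1$ are finite. If $\mathcal C_0$ is invertible, then $\widehat{\mathcal C}_i\overset p\to\mathcal C_i$ for $i=0,1$, and*
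$$
\sqrt T(\widehat\theta-\theta_0)\overset d\to N(0,\mathcal C_0^{-1}\mathcal C_1\mathcal C_0^{-1}).
$$
*Both $\mathcal C_0$ and $\mathcal C_1$ are positive definite if Assumptions 2.1 and 3.3 also hold.*

These two theorems contain Theorems 1 and 2 of Yu et al. (2023). Their Assumption 3.3(i) already gives $\alpha+\beta<1$, $\rho(A_2)<1$ and $\rho(B_2)<1$. Their moment conditions force $E\|Z_t\|^4<\infty$, and positive diagonals in $A_0,B_0$ are needed for $\widetilde l_1$ to be defined. We use neither their Assumption 3.3(ii) nor any bound on the size of $A_1,B_1$.

When $\alpha+\beta=1$, the directions of finite information form the linear space
$$
\mathcal H=\{h\in\mathbb R^p:E\|\Delta_t[h]\|^2<\infty\}.
$$
Let the columns of $H$ be an orthonormal basis of $\mathcal H$. Define symmetric matrices by $a'\mathcal C_{0,H}a=\frac12E\|\Delta_t[Ha]\|^2$ and $\mathcal C_{1,H}=E(H'\dot l_t\dot l_t'H)$.

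**Theorem 4.** *Suppose that Assumptions 2.1 and 3.3 hold, $\theta_0$ is interior to $\Theta$, $E\|Z_t\|^4<\infty$, $\alpha+\beta=1$, and $A_2,B_2$ are invertible. Then, for the stationary solution,*
$$
\sqrt T\,\widehat{\mathcal C}_1^{-1/2}\widehat{\mathcal C}_0(\widehat\theta-\theta_0)\overset d\to N(0,I_p),\tag{2}
$$
$$
\sqrt T(\widehat\theta-\theta_0)\overset d\to N\big(0,\;H\mathcal C_{0,H}^{-1}\mathcal C_{1,H}\mathcal C_{0,H}^{-1}H'\big).\tag{3}
$$

By Theorem 3, (2) also holds if $\alpha+\beta=1$ is replaced by $\alpha+\beta<1$. Hence the usual $\chi^2_p$ confidence ellipsoid can be used without knowing $\mathcal H$, and without knowing whether the model is integrated. The next result shows that $\mathcal H$ can be a proper subspace.

**Proposition 2.** *Let Assumption 2.1 hold, $E\|Z_t\|^4<\infty$, $m,n\ge2$, $\alpha,\beta>0$ and $\alpha+\beta=1$. Take $w=m\alpha$, $A_2=\sqrt\beta I_m$ and $A_0=A_1=\operatorname{diag}(1,a,\dots,a)$, with any admissible $B_0,B_1,B_2$. Then $\mathcal H\ne\mathbb R^p$ for all sufficiently small $a>0$.*

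In this example $X_t$ has every moment of order below two. Yet $\mathcal C_1$ does not exist and, when Theorem 4 applies, the limit (3) is singular. The second moment in Theorem 3 therefore cannot be replaced by a smaller one.

## 4 Weighted Estimation

To go beyond $\alpha+\beta=1$, we combine the self-weighting of Ling (2007) with asymptotically negligible trimming in the spirit of Hill (2015). Fix $r<1$ such that
$$
\max\{\beta,\rho(A_2)^2,\rho(B_2)^2\}<r\quad\text{throughout }\Theta.\tag{4}
$$
Put $\omega(a)=\min\{1,(2-a)_+\}$ and
$$
\widetilde\omega_t=\omega\Big(\frac{1+\sum_{k=1}^{t-1}r^k\|X_{t-k}\|^2}{\log T}\Big).
$$
Define $\check\theta,\check{\mathcal C}_0,\check{\mathcal C}_1$ in the same way as $\widehat\theta,\widehat{\mathcal C}_0,\widehat{\mathcal C}_1$, with $\widetilde\omega_t\widetilde l_t$ in place of $\widetilde l_t$.

**Theorem 5.** *Suppose that Assumptions 2.1, 2.2 and 3.3 hold, $\theta_0$ is interior to $\Theta$, and $E\|Z_t\|^4<\infty$. Then, for the stationary solution,*
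$$
\sqrt T\,\check{\mathcal C}_1^{-1/2}\check{\mathcal C}_0(\check\theta-\theta_0)\overset d\to N(0,I_p).
$$
*If $\alpha+\beta<1$, then also $\sqrt T(\check\theta-\widehat\theta)\overset p\to0$.*

## 5 Concluding Remarks

Under primitive conditions, we have justified the standard likelihood inference for the matrix GARCH model on the closed region $\alpha+\beta\le1$. The only moment hypothesis concerns the innovations.

Two questions remain open. Assumption 2.2 is sufficient for stationarity, but we do not claim that it is necessary. For $\alpha+\beta>1$, we prove consistency of the unweighted QMLE but obtain a limit law only for the weighted one.

## Supplementary Materials

### S.1 Proof of Theorem 1

Write (1) as $s_{t+1}=s^\circ+\mathcal Ls_t+q(X_t)$. Here $\mathcal L$ is linear with spectral radius below one, and $q$ is homogeneous quadratic with semidefinite values. Let $s^*=(I-\mathcal L)^{-1}s^\circ$. For a stationary state sequence, $\mathcal L^Ns_{t-N}\overset p\to0$, so
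$$
s_t=s^*+\sum_{k\ge0}\mathcal L^kq(X_{t-1-k}).
$$
Let $\mathcal R$ be the span of all $\mathcal L^kq(X)$, $k\geq 0$. Let $\mathcal S$ consist of the points of $s^*+\mathcal R$ with $y\ge w$, $S_1\succeq A_0A_0'$ and $S_2\succeq B_0B_0'$. This set is closed and invariant. Stationary solutions correspond to invariant laws of the Markov kernel $\mathcal P$ of $s_t$ on $\mathcal S$.

With $\chi_t=z_t'\Sigma_tz_t/y_t$, we have
$$
\|X_t\|^2=y_t\chi_t,\quad y_{t+1}=w+(\beta+\alpha\chi_t)y_t,\quad E(\chi_t\mid\mathcal F_{t-1})=1,\quad \chi_t\le\|z_t\|^2.\tag{S1}
$$

*Step 1: drift.* The sets $\{(U,V):E[\beta+\alpha z_t'(V\otimes U)z_t]^\nu<1\}$ are open and increase as $\nu\downarrow0$. By Assumption 2.2 they cover the compact set of unit-trace pairs. Thus, for some $\nu\in(0,1]$,
$$
E\{(\beta+\alpha\chi_t)^\nu\mid\mathcal F_{t-1}\}\le\varrho,\qquad E(\|X_t\|^{2\nu}\mid\mathcal F_0)\le E(y_t^\nu\mid\mathcal F_0)\le C+\varrho^{t-1}y_1^\nu.\tag{S2}
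$$
If $\alpha+\beta\le1$, strict Jensen's inequality allows $\nu=1/2$. For $\phi(s)=\|s\|^\nu$, the state recursion and (S2) give $\mathcal P^t\phi\le C_*+C\varrho^t\phi$ for a constant $C_*$. Let $\mathcal K=\{s\in\mathcal S:\phi(s)\le8C_*\}$, which is compact.

*Step 2: overlap.* Let $d=\dim\mathcal R$ and $\mathcal R_\infty=\mathcal L^d\mathcal R$, so that $\mathcal L^k\mathcal R=\mathcal R_\infty$ for all $k\ge d$. Start at $s_1=s$ and put $Y_k=X_{N-k}$. Then
$$
s_{N+1}=s^*+\{\mathcal L^N(s-s^*)+\Psi_N\}+\sum_{k<d}\mathcal L^kq(Y_k),\qquad \Psi_N=\sum_{k=d}^{N-1}\mathcal L^kq(Y_k).
$$
The law of $(Y_k)_{k<N}$ is equivalent to Lebesgue measure. It is continuous in $s$ in total variation. Indeed, the density of $\Sigma^{1/2}z_t$ is $L^1$-continuous in $\Sigma$, and one can telescope the product of conditional densities.

For each $k_0\ge d$, the vectors $\mathcal L^kq(Y)$ with $k\ge k_0$ span $\mathcal R_\infty$. We can therefore choose a basis $\mathcal L^{k_i}q(Y^{(i)})$ with $d\le k_1<k_2<\cdots$. Let $O$ be the open cone of its positive combinations, and let $N$ exceed $d$ and all $k_i$. If $\mathcal R_\infty=\{0\}$, take $O=\{0\}$ and read Lebesgue measure on it as a point mass.

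Taking $Y_{k_i}=\sqrt{c_i}\,Y^{(i)}$ and the other inputs zero shows that each point of $O$ is the image of a point where $\Psi_N$ is a submersion onto $\mathcal R_\infty$. Being polynomial, $\Psi_N$ is then a submersion almost everywhere. So $(\Psi_N,Y_0,\dots,Y_{d-1})$ has a density, which is positive almost everywhere on $O\times\mathbb R^{mnd}$.

Translations are continuous in $L^1$, so $s\mapsto\mathcal P^N(s,\cdot)$ is continuous in total variation. For large $N$, the sets $\mathcal L^N(s-s^*)+O$, $s\in\mathcal K$, contain a common ball. The laws $\mathcal P^N(s,\cdot)$, $s\in\mathcal K$, then dominate a common nonzero measure, so no two are mutually singular. By compactness, their total variation distances are at most $1-\epsilon$ for some $\epsilon>0$. We choose $N$ so large that also $\mathcal P^N\phi\le C_*+\phi/2$.

*Step 3: convergence.* We use the weighted distance of Hairer and Mattingly (2011),
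$$
\mathsf d(s,s')=1(s\ne s')\{1+b\phi(s)+b\phi(s')\},\qquad b=\epsilon/(4C_*).
$$
Let $s\neq s'$, put $v=\phi(s)+\phi(s')$, and couple the two $N$-step laws maximally. The expected new distance is at most $1+3bv/4$ if $v\ge8C_*$, and at most $1-\epsilon/2+bv/2$ otherwise. In both cases it is at most $\varrho\,\mathsf d(s,s')$.

Since $\sup_t\mathcal P^t\phi(s)<\infty$, the laws $\mathcal P^t(s,\cdot)$ are Cauchy in total variation. Their common limit $\pi$ is the unique invariant law, $\pi\phi<\infty$, and
$$
\|\mathcal P^t(s,\cdot)-\pi\|_{TV}\le C\varrho^t\{1+\phi(s)\}.
$$
Integrating against $\pi$ gives geometric absolute regularity, and hence ergodicity. This proves (i).

*Step 4: moments.* Let $\alpha+\beta\le1$, $x>0$ and $p_t=y_t/(x+y_t)$. By (S1),
$$
\log(x+y_{t+1})-\log(x+y_t)\le w/x+\log\{1+p_t(\beta+\alpha\chi_t-1)\}.
$$
The last term has nonpositive conditional mean. That mean is at most $-c$ when $p_t\ge1/2$. To see this, use $\log v\le2(\sqrt v-1)$, strict Jensen's inequality and compactness in $(p_t,U,V)$; the case $\alpha=0$ is immediate. Taking stationary expectations gives $P(y_t\ge x)\le C/x$. Conditioning on $z_t$ in (S1) yields (ii).

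For (iii), $E\|X_t\|^2=Ey_t=w+(\alpha+\beta)Ey_t$ proves necessity. If $\alpha+\beta<1$, then $E(y_t\mid\mathcal F_0)\le C+(\alpha+\beta)^{t-1}y_1$. Truncate at a level $K$, use stationarity, and let $t\to\infty$ and then $K\to\infty$. This gives $Ey_t\le C$. ∎

### S.2 Preliminaries, and proofs of Proposition 1 and Theorem 2

With $r$ as in (4), define
$$
R_t^2=1+\sum_{k\ge1}r^k\|X_{t-k}\|^2,\qquad\zeta_t=1+\|z_t\|^2.
$$
Under Assumption 3.1, $R_t$ has a fractional moment. Also $r(R_t^2+\|X_t\|^2)\le R_{t+1}^2\le C\zeta_tR_t^2$.

By compactness and Cauchy's integral formula, $\|\partial^jA_2^k\|^2$, $\|\partial^jB_2^k\|^2$ and $|\partial^j\beta^k|$ are at most $Cr^k$ for $j\le3$. This holds uniformly on $\Theta$ and on short segments between its points. Hence the components of the state are bounded below by a positive constant, and they and their derivatives are at most $CR_t^2$. Differentiating inverses, traces and log determinants gives, for $j\le3$,
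$$
\sup_\theta\|\partial^jl_t(\theta)\|\le C\zeta_tR_t^C,\qquad
\sup_\theta\|\partial^jl_t(\theta)-\partial^j\widetilde l_t(\theta)\|\le Cr^tR_1^2\zeta_tR_t^C.\tag{S3}
$$
By Borel–Cantelli, $\zeta_tR_t=e^{o(t)}$ almost surely. The second bound is thus summable, even after multiplication by a power of $\zeta_tR_t$. So we may drop tildes from all sums at an almost surely bounded cost. In particular, with $\widehat u=\widehat\theta-\theta_0$,
$$
\sum_{t\le T}\{l_t(\theta_0+\widehat u)-l_t\}\le\Xi\tag{S4}
$$
for a finite random variable $\Xi$ that does not depend on $T$.

Direct differentiation gives
$$
h'\dot l_t=\tfrac12\operatorname{tr}\{\Delta_t[h](I-z_tz_t')\},\qquad E(h'\ddot l_th\mid\mathcal F_{t-1})=\tfrac12\|\Delta_t[h]\|^2.\tag{S5}
$$
When $E\|Z_t\|^4<\infty$, put $W_t=E(\dot l_t\dot l_t'\mid\mathcal F_{t-1})$. Under Assumption 2.1 no nonzero quadratic form in $z_t$ is constant, so
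$$
c\|\Delta_t[h]\|^2\le h'W_th\le C\|\Delta_t[h]\|^2.\tag{S6}
$$

**Proof of Proposition 1.** Suppose that $\Sigma_t(\theta)=\Sigma_t$, or that $\partial_h\Sigma_t=0$, almost surely. Given $\mathcal F_{t-N-1}$, the last $N$ inputs have a law equivalent to Lebesgue measure. By continuity, for almost every remote past the identity holds for all values of these inputs. Choose remote pasts with $R_{t-N}$ bounded and let $N\to\infty$. The identity then holds for every input sequence with finitely many nonzero terms.

Take the single nonzero input $X_{t-1-k}=ve_1'$, where $k\in\{0,1\}$. Then
$$
y_t=\frac w{1-\beta}+\alpha\beta^k\|v\|^2,\qquad S_{1,t}=\Omega+F_kvv'F_k',
$$
where $F_k=A_2^kA_1$ and $\Omega-A_2\Omega A_2'=A_0A_0'$. Traces and partial traces of $\Sigma_t$ determine $y_t$ and $S_{1,t}/\operatorname{tr}S_{1,t}$. Since $\alpha>0$, the first formula identifies $(w,\alpha,\beta)$, both globally and infinitesimally.

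Mark the values at $\theta$ by stars. We have $S^*_{1,t}=\lambda(v)S_{1,t}$ for a scalar $\lambda(v)>0$, and $\Omega^*=\lambda\Omega$ with $\lambda=\lambda(0)$. With $a=F_kv$ and $b=F_k^*v$,
$$
\{\lambda-\lambda(v)\}\Omega=\lambda(v)aa'-bb'.
$$
Since $m\ge2$, the right side is neither positive nor negative definite. Hence $\lambda(v)=\lambda$ and $b=\pm\sqrt\lambda\,a$. A real vector space is not a union of two proper subspaces, so $F_k^*=\pm\sqrt\lambda F_k$. As $A_1$ is invertible, $A_1^*=\pm\sqrt\lambda A_1$ and $A_2^*=\pm A_2$. Then $A_0^*A_0^{*\prime}=\lambda A_0A_0'$, which forces $\lambda=1$ and $A_0^*=A_0$.

For the infinitesimal statement, write dots for $\partial_h$. Now $\dot S_{1,t}=\lambda(v)S_{1,t}$ and $\dot\Omega=\lambda\Omega$ for real scalars, so
$$
\{\lambda-\lambda(v)\}\Omega=\lambda(v)aa'-\dot aa'-a\dot a'.
$$
Testing on a vector orthogonal to $a$ gives $\lambda(v)=\lambda$. It follows that $\dot a=\lambda a/2$ whenever $a\ne0$. Since $F_0,F_1\ne0$, we get $\dot F_k=\lambda F_k/2$ for $k=0,1$. Thus $\dot A_1=\lambda A_1/2$, $\dot A_2=0$ and $\partial_h(A_0A_0')=\lambda A_0A_0'$. The $(1,1)$ entry gives $\lambda=0$. Finally, $A_0^{-1}\dot A_0$ is triangular and antisymmetric, hence zero. The column parameters are handled in the same way. ∎

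**Proof of Theorem 2.** We use the classical one-sided argument, as in Jeantheau (1998). We have $\inf_\theta l_t(\theta)\ge-C\log(2R_t)$, which is integrable, and $E|l_t|<\infty$. If $\lambda_i$ are the eigenvalues of $\Sigma_t(\theta)^{-1}\Sigma_t$, then
$$
k_t(\theta):=E\{l_t(\theta)-l_t\mid\mathcal F_{t-1}\}=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\ge0.
$$
By Assumption 3.2, $Ek_t(\theta)\in(0,\infty]$ for $\theta\ne\theta_0$. By monotone convergence, each such $\theta$ has a neighborhood $O$ with $E\inf_Ol_t(\cdot)>El_t$. Cover the complement of any open neighborhood of $\theta_0$ by finitely many of these sets. The ergodic theorem and (S4) finish the proof. ∎

### S.3 Proof of Theorem 3

Fix a closed ball $\mathcal B$ centered at $\theta_0$ in the interior of $\Theta$. On it, $\alpha$ and $\beta$ are bounded away from zero. Let $M_1,\dots,M_5$ denote $S_{1,t}$, $S_{2,t}$, $y_t$, $\operatorname{tr}S_{1,t}$ and $\operatorname{tr}S_{2,t}$, as functions of $\theta$. Each is a Gram matrix $M_i=G_iG_i'$, where $G_i$ has infinitely many columns:
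$$
G_1=(A_2^kA_0,\;A_2^kA_1X_{t-1-k})_{k\ge0},\qquad
G_3=\Big(\sqrt{w/(1-\beta)},\;\big(\sqrt{\alpha\beta^k}\,\mathbf x_{t-1-k}'\big)_{k\ge0}\Big).
$$
The factor $G_2$ is analogous to $G_1$, and the row vectors $G_4,G_5$ list the entries of $G_1,G_2$. On $\mathcal B$ we have $M_i\succeq cI$ and $\|\partial^jG_i\|\le CR_t$ for $j\le3$. Define
$$
|u|_{t,\theta}=\|u\|+\sum_{i=1}^5\|M_i^{-1/2}\partial_uG_i\|,\qquad |u|_t=|u|_{t,\theta_0}\le CR_t\|u\|.
$$

**Lemma 1.** *(a) For all $u$, $\|\Delta_t[u]\|\le C|u|_t$, $|u'\dot l_t|\le C\zeta_t|u|_t$ and $\|\ddot l_tu\|\le C\zeta_tR_t|u|_t$.*

*(b) If $\theta_0+u\in\mathcal B$, then $l_t(\theta_0+u)-l_t\ge-\zeta_t-C\log(1+R_t\|u\|)$.*

*(c) If in addition $R_t\|u\|\le K$, then $\|\partial^jl_t(\theta_0+u)-\partial^jl_t(\theta_0)\|\le C_K\zeta_tR_t^j|u|_t$ for $j=0,1,2$.*

*Proof.* Since $\Sigma_t^{-1}=M_4M_5M_3^{-1}(M_2^{-1}\otimes M_1^{-1})$, each derivative of $l_t(\theta)$ is a finite sum of terms. Each term is bounded by $C\{1+\mathbf x_t'\Sigma_t(\theta)^{-1}\mathbf x_t\}$ times a product of norms $\|M_i^{-1/2}(\partial_JM_i)M_i^{-1/2}\|$, where the lists $J$ partition the directions of differentiation.

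Leibniz's rule splits these further into factors $M_i^{-1/2}\partial_JG_i$. Such a factor has norm at most $C$ if $J$ is empty, and at most $|u|_{t,\theta}$ if $J=(u)$. It is always at most $CR_t$ times the product of the lengths of the directions in $J$.

Differentiate once along $u$ and $j$ times along unit vectors. In each product, either $u$ stands alone and at most $j$ other factors carry derivatives, or at most $j$ factors carry derivatives in total. Therefore
$$
\|\partial_u\partial^jl_t(\theta)\|\le C\{1+\mathbf x_t'\Sigma_t(\theta)^{-1}\mathbf x_t\}R_t^j|u|_{t,\theta}.\tag{S7}
$$
This, and the same expansion of $\Delta_t[u]$, prove (a).

For $\theta,\theta^*\in\mathcal B$ and any vector $v$,
$$
\|G_i(\theta)'v\|\le\|G_i(\theta^*)'v\|+CR_t\|\theta-\theta^*\|\|v\|\le(1+CR_t\|\theta-\theta^*\|)\|G_i(\theta^*)'v\|.
$$
Using this in both directions gives $\Sigma_t(\theta)\preceq(1+CR_t\|\theta-\theta^*\|)^{10}\Sigma_t(\theta^*)$. Part (b) follows on dropping the nonnegative quadratic term of $l_t(\theta_0+u)$.

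If $R_t\|u\|\le K$ and $\theta$ lies between $\theta_0$ and $\theta_0+u$, the same comparison gives
$$
\mathbf x_t'\Sigma_t(\theta)^{-1}\mathbf x_t\le C_K\zeta_t,\qquad |u|_{t,\theta}\le C_K|u|_t+CR_t\|u\|^2\le C_K|u|_t.
$$
Integrating (S7) proves (c). ∎

Call a random variable $\xi$ *negligible* if $x^2P(|\xi|>x)\to0$ as $x\to\infty$. Such variables form a vector space containing $L^2$. Let $u^\perp$ be the component of $u$ orthogonal to $\mathcal H$, and let $N_t=\sup\{|h|_t:h\in\mathcal H,\|h\|\le1\}$. Then
$$
N_t\le CR_t,\qquad |u|_t\le N_t\|u\|+CR_t\|u^\perp\|.\tag{S8}
$$
In the settings of Theorems 3 and 4 we have $P(R_t>x)\le Cx^{-2}$. This follows from Theorem 1 and the bound $P(R_t^2>1+x)\le\sum_kP(\|X_t\|^2>cxr^{-k/2})$. For $a_t=R_t/x$, $b>2>b'>0$ and $K>0$, integration of the tail gives
$$
E\{a_t^b1(a_t\le K)\}\le CK^{b-2}x^{-2},\qquad E\{a_t^{b'}1(a_t>K)\}\le CK^{b'-2}x^{-2}.\tag{S9}
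$$
A union bound, followed by truncation at $K\sqrt T$, then yields
$$
\max_{t\le T}R_t=O_p(\sqrt T),\qquad\sum_{t\le T}\zeta_t^2(R_t/\sqrt T)^b=O_p(1)\quad(b>2).\tag{S10}
$$

**Lemma 2.** *In either setting, suppose that $N_t$ is negligible, $\sqrt T\widehat u=O_p(1)$ and $\sqrt T\widehat u^\perp=o_p(1)$. Put $\xi_T=T^{-1/2}\sum_{t\leq T}\dot l_t$. Then*
$$
\widehat{\mathcal C}_0=\frac1T\sum\ddot l_t+o_p(1),\quad
\frac1T\sum\|\partial\widetilde l_t(\widehat\theta)-\dot l_t\|^2=o_p(1),\quad
\sqrt T\,\widehat{\mathcal C}_0\widehat u=-\xi_T+o_p(1).
$$

*Proof.* We have $\max_{t\le T}N_t=o_p(\sqrt T)$. By (S8) and (S10), $\max_t|\widehat u|_t=o_p(1)$ and $\max_tR_t\|\widehat u\|=O_p(1)$. Since also $|\widehat u|_t\le CR_t\|\widehat u\|$, we get $|\widehat u|_t\le o_p(1)(R_t/\sqrt T)^{1/2}$ uniformly in $t\le T$.

Apply Lemma 1(c), and then (S10) with $b=5/2$ and $b=3$. This proves the first two claims. The first holds uniformly for the Hessians along the segment from $\theta_0$ to $\widehat\theta$. The third claim therefore follows from the first-order condition. ∎

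**Proof of Theorem 3.** Here $ER_t^2<\infty$. So $\mathcal C_0,\mathcal C_1$ are finite, $\mathcal H=\mathbb R^p$, and $N_t$ is negligible. Use Lemma 1(c) when $R_t\|u\|\le1$, and Lemma 1(a,b) otherwise. This gives
$$
l_t(\theta_0+u)-l_t\ge u'\dot l_t+\tfrac12u'\ddot l_tu-C\zeta_tR_t^2\|u\|^2\min(1,R_t\|u\|).
$$
Now $E\{\zeta_tR_t^2\min(1,\eta R_t)\}\to0$ as $\eta\downarrow0$, and $\mathcal C_0$ is positive definite by (S5) and invertibility. Theorem 2, the ergodic theorem and (S4) show that, with probability tending to one,
$$
\Xi\ge cT\|\widehat u\|^2-\|\xi_T\|\sqrt T\|\widehat u\|.
$$
By the central limit theorem for stationary ergodic martingale differences, $\xi_T\overset d\to N(0,\mathcal C_1)$. Hence $\sqrt T\widehat u=O_p(1)$, and Lemma 2 gives the stated limits. The last assertion follows from Proposition 1, (S5) and (S6). ∎

### S.4 Proof of Theorem 4

At the integrated boundary, $R_t$ need not be negligible. The first task is to show that finite information controls the derivatives of the factors $G_i$, and not only those of their Gram matrices.

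**Lemma 3.** *Under the conditions of Theorem 4, $N_t$ is negligible.*

*Proof.* It suffices to treat $|h|_t$ for a fixed $h\in\mathcal H$. Write dots for $\partial_h$, and put $D_i=M_i^{-1/2}\dot M_iM_i^{-1/2}$.

*Step 1: the scalar factors.* Let $i\in\{3,4,5\}$. By invertibility and $\alpha,\beta>0$, the block of $G_i$ containing $X_{t-1-k}$ has norm at least $c\sigma^k\|X_{t-1-k}\|$ for some $\sigma>0$. We interpolate this with $\|G_i\|\ge c$, as in the univariate theory of Francq and Zakoïan (2004). For $\epsilon\in(0,1)$,
$$
\|\dot G_i\|^2/M_i\le C+C\sum_{k\ge0}(r\sigma^{-2\epsilon})^k\|X_{t-1-k}\|^{2-2\epsilon}.
$$
For small $\epsilon$ this is integrable, by Theorem 1(ii). So $M_i^{-1/2}\dot G_i$ and $D_i$ are in $L^2$.

*Step 2: the matrix factors.* We have
$$
\Delta_t[h]=I_n\otimes D_1+D_2\otimes I_m+(D_3-D_4-D_5)I_{mn}.\tag{S11}
$$
Write $D_1=D_1^\circ+\lambda I_m$ with $D_1^\circ$ traceless. The matrix $I_n\otimes D_1^\circ$ is orthogonal to the remaining terms of (S11), so $D_1^\circ\in L^2$. Since $D_4=\lambda+\operatorname{tr}(D_1^\circ M_1)/\operatorname{tr}M_1$, also $\lambda\in L^2$. Thus $D_1\in L^2$, and likewise $D_2\in L^2$. From now on we treat $i=1$ and suppress that index. The case $i=2$ is identical.

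*Step 3: separating the ARCH and GARCH terms.* Put
$$
Q=S_{t+1}^{-1/2},\quad Y_1=A_1X_tX_t'A_1',\quad Y_2=A_2S_tA_2',\quad\Gamma_j=\dot A_jA_j^{-1},\quad\Phi_j=\Gamma_jY_j+Y_j\Gamma_j'.
$$
Then $\dot S_{t+1}=\partial_h(A_0A_0')+\Phi_1+\Phi_2+A_2\dot S_tA_2'$. The matrix $QA_2S_t^{1/2}$ is a contraction, so Step 2 gives $\xi:=\|Q(\Phi_1+\Phi_2)Q\|\in L^2$.

Fix the past and regard $\xi=\xi(Z)$ as a function of the current innovation. Since $QY_jQ\preceq I$, we have $\xi(Z)\le C\|Q^{-1}\|\le CR_t(1+\|Z\|)$. Let $\varphi$ be the density of the law of $2Z_t$ with respect to that of $Z_t$, which exists by Assumption 2.1. Splitting according to whether $\varphi(2Z_t)\le K$ gives
$$
x^2P\{\xi(2Z_t)>x\}\le Kx^2P\{\xi(Z_t)>x\}+CE[\zeta_t1\{\varphi(2Z_t)>K\}].
$$
Letting $x\to\infty$ and then $K\to\infty$ shows that $\xi(2Z_t)$ is negligible.

Doubling $Z_t$ multiplies $\Phi_1$ by four, leaves $\Phi_2$ unchanged, and replaces $S_{t+1}$ by a matrix that is at most $4S_{t+1}$. Hence $\|Q(4\Phi_1+\Phi_2)Q\|\le4\xi(2Z_t)$. It follows that $\|Q\Phi_1Q\|$ and $\|Q\Phi_2Q\|$ are both negligible.

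*Step 4: a trace identity.* Let $\bar\Gamma_j=Q\Gamma_jQ^{-1}$ and $\bar Y_j=QY_jQ\preceq I$. Since $Q\Phi_jQ=\bar\Gamma_j\bar Y_j+\bar Y_j\bar\Gamma_j'$,
$$
\operatorname{tr}(\bar\Gamma_j\bar Y_j\bar\Gamma_j')=\operatorname{tr}(Q\Phi_jQ\bar\Gamma_j')-\operatorname{tr}(\bar\Gamma_j^2\bar Y_j)\le CR_{t+1}(1+\|Q\Phi_jQ\|).
$$
Here we used that both $\bar\Gamma_j$ and $\bar\Gamma_j^2=Q\Gamma_j^2Q^{-1}$ have norm at most $CR_{t+1}$. The left side equals $\|Q\dot A_1X_t\|^2$ for $j=1$ and $\|Q\dot A_2G_t\|^2$ for $j=2$.

If $\eta\ge0$ is negligible, then so is $(R_{t+1}\eta)^{1/2}$, because for every $K$
$$
P(R_{t+1}\eta>x^2)\le P(R_{t+1}>Kx)+P(\eta>x/K).
$$
Thus $n_t:=\|Q(\dot A_0,\dot A_1X_t,\dot A_2G_t)\|$ is negligible.

*Step 5: iteration.* We have $G_{t+1}=(A_0,A_1X_t,A_2G_t)$, and each $QA_2^jS_{t+1-j}^{1/2}$ is a contraction. Differentiating and iterating $k$ times gives
$$
\|Q\dot G_{t+1}\|\le\sum_{j<k}n_{t-j}+C\|A_2^k\|R_{t+1-k}.
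$$
Therefore $\limsup_xx^2P(\|Q\dot G_{t+1}\|>x)\le C\|A_2^k\|^2$, which tends to zero as $k\to\infty$. ∎

Say that a functional $f_t=f(X_t,X_{t-1},\dots)$ has *fading memory* if, for any two paths that agree at times $t-k,\dots,t$,
$$
|f_t-f_t^*|\le Cr^k(R_{t-k}R^*_{t-k}R_{t+1}R^*_{t+1})^C.
$$
Stars refer to the second path. For such paths, the states and their derivatives differ by at most $Cr^k(R_{t-k}^2+R_{t-k}^{*2})$. The calculation behind (S3) therefore gives fading memory for $R_t^2$, for $W_t$, and for $\partial^jl_t(\theta)$ uniformly in $\theta$. The property passes to the products, Lipschitz functions and suprema used below, with constants free of $x$ and $T$.

**Lemma 4.** *Let Assumptions 2.1–2.2 hold, $E\|Z_t\|^4<\infty$, and let $f_t$ have fading memory.*

*(a) If $|f_t|\le\zeta_tg_t$, where $g_t$ is $\mathcal F_{t-1}$-measurable and $Eg_t^3\le C$, then $|\operatorname{cov}(f_0,f_k)|\le C\varrho^k$.*

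*(b) Let $\alpha+\beta\le1$, $x\ge1$ and $\psi(a)=\min(a^2,a^{1/2})$. If $|f_t|\le C\zeta_t\psi(R_t/x)$, then $\operatorname{var}(\sum_{t\le T}f_t)\le CT/x^2$, with $C$ free of $x$.*

*Proof.* (a) Let $k\geq1$. We use the coupling lemma of Berbee (1979): a random element of a Polish space has a copy that is independent of a given $\sigma$-field and differs from it with probability equal to their absolute regularity coefficient. Apply it to $(X_t)_{t\ge k/2}$ and $\mathcal F_0$, and extend the copy backwards using its conditional law. We obtain a copy $X^*$, independent of $\mathcal F_0$, that agrees with $X$ for $t\ge k/2$ outside an event of probability at most $C\varrho^k$.

Fading memory and the fractional moment of $R_t$ give $|f_k-f_k^*|\le C\varrho^k$ outside an event of probability at most $C\varrho^k$. On that event use Cauchy–Schwarz and $Ef_k^2\le C$. Thus $b_k=E(f_k\mid\mathcal F_0)-Ef_k$ satisfies $E|b_k|\le C\varrho^k$. Conditioning first on $\mathcal F_{k-1}$ shows that $E|b_k|^3\le C$. Interpolation gives $Eb_k^2\le C\varrho^k$, and $\operatorname{cov}(f_0,f_k)=Ef_0b_k$.

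(b) Put $a_t=R_t/x$. By (S9), $Ef_0^2$ and $E\{a_0\psi(a_0)\}$ are at most $Cx^{-2}$. Also $E\psi(a_0)\le Ea_0^{3/2}\le Cx^{-3/2}$. By (S2) with $\nu=1/2$, for $k\ge1$,
$$
E(R_k\mid\mathcal F_0)\le C(1+\varrho^kR_1)\le C(1+\varrho^k\zeta_0^{1/2}R_0).
$$
Since $\psi(a)\le a$, it follows that $|\operatorname{cov}(f_0,f_k)|\le Cx^{-5/2}+C\varrho^kx^{-2}$. Sum this bound over $k\le C\log(2x)$, and use (a) for larger $k$. ∎

**Proof of Theorem 4.** For $x\ge1$, let $\tau_t(x)=\min(1,x^2/R_t^2)$ and $\mathcal I(x)=E\{\tau_t(x)\ddot l_t\}$.

*Step 1: truncated information.* By (S5) and Proposition 1, $\mathcal I(x)$ increases with $x$, and $\mathcal I(1)\succeq2c_0I$ for some $c_0>0$. For every $L>0$ and all sufficiently large $x$,
$$
v'\mathcal I(x)v\ge c_0\|v\|^2+L\|v^\perp\|^2\qquad\text{for all }v.\tag{S12}
$$
Indeed, the subsets of the unit sphere where the inequality is strict are open and increase with $x$. They cover the sphere, because $v'\mathcal I(x)v\to\infty$ for $v\notin\mathcal H$.

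*Step 2: the one-sided remainder.* For large $x$ and $0<\delta\le1$, define
$$
e_t(x,\delta)=\sup_{\|v\|\le1,\ \|v^\perp\|\le\delta}\Big[\tau_t(x)\Big(\frac{v'\dot l_t}x+\frac{v'\ddot l_tv}{2x^2}\Big)-l_t(\theta_0+v/x)+l_t\Big].
$$
With $a_t=R_t/x$, Lemma 1 gives $0\le e_t(x,\delta)\le C\zeta_t\min(a_t^3,a_t^{1/2})$. We claim that
$$
x^2Ee_t(x,1)\le C_e\ \text{ for a constant }C_e,\qquad\lim_{\delta\downarrow0}\limsup_{x\to\infty}x^2Ee_t(x,\delta)=0.\tag{S13}
$$
The first bound follows from (S9). By (S9) again, the events $\{a_t\le\eta\}$ and $\{a_t>1/\eta\}$ contribute at most $C\eta$ to $x^2Ee_t(x,\delta)$. The remaining event has probability at most $C_\eta x^{-2}$. On it, Lemma 1(a), Lemma 1(c) with $j=0$, and (S8) give
$$
e_t(x,\delta)\le C_\eta\zeta_t\{\delta+1(N_t>\delta x)\}.
$$
By Lemma 3, the upper limit in (S13) is at most $C\eta+C_\eta\delta$. The claim follows.

*Step 3: the rate.* We argue over dyadic shells, as in van der Vaart and Wellner (1996, Section 3.2). Choose $\delta$ so that the upper limit in (S13) is below $c_0/16$, and put $L=4C_e/\delta^2$. Choose $x_*$ so that (S12) and $x^2Ee_t(x,\delta)\le c_0/16$ hold for $x\ge x_*$. Define
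$$
\begin{aligned}
F(x)={}&\Big\|\frac xT\mathcal I(x)^{-1/2}\sum_t\tau_t(x)\dot l_t\Big\|+\Big\|\frac1T\sum_t\tau_t(x)\ddot l_t-\mathcal I(x)\Big\|\\
&+\sum_{\delta'\in\{\delta,1\}}\Big|\frac{x^2}T\sum_t\{e_t(x,\delta')-Ee_t(x,\delta')\}\Big|.
\end{aligned}
$$
Then $EF(x)^2\le Cx^2/T$. For the first term, use martingale orthogonality and (S5)–(S6). For the others, apply Lemma 4(b) to the entries of $\tau_t(x)\ddot l_t/x^2$ and to $e_t(x,\delta')$.

Let $\|v\|\le1$ and $b^2=v'\mathcal I(x)v$. Take $\delta'=\delta$ if $\|v^\perp\|\le\delta$, and $\delta'=1$ otherwise. Then
$$
\frac{x^2}T\sum_t\{l_t(\theta_0+v/x)-l_t\}\ge\frac{b^2}2-(b+2)F(x)-x^2Ee_t(x,\delta').\tag{S14}
$$
If $\|v\|>1/2$ and $x\ge x_*$, then $b^2\ge c_0/4$, and $x^2Ee_t(x,\delta')\le b^2/4$ in both cases. So there is a constant $\epsilon_0>0$ such that the right side is at least $c_0/32$ whenever $F(x)\le\epsilon_0$.

Apply this to all $x_j=2^{-j}\sqrt T\ge x_*$ with $j\ge J$. By Chebyshev's inequality, outside an event of probability at most $C4^{-J}$,
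$$
\sum_t\{l_t(\theta_0+u)-l_t\}\ge4^Jc_0/32\qquad\text{whenever }2^{J-1}T^{-1/2}<\|u\|\le1/(2x_*).
$$
Theorem 2 and (S4) give $\sqrt T\widehat u=O_p(1)$.

Now fix $J$, and use (S14) with $x=x_J$ and $v=x_J\widehat u$ on the event $\|v\|\le1$. Together with (S4), it gives $b=O_p(1)$ on that event. Since (S12) holds for every $L$, and $J$ can be taken arbitrarily large, $\sqrt T\widehat u^\perp=o_p(1)$. Thus Lemma 2 applies.

*Step 4: normalized laws of large numbers.* Put $\mathcal I_T=\mathcal I(\sqrt T)$ and $\mathcal J_T=E\{\tau_t(\sqrt T)W_t\}$. By (S5)–(S6), $c\mathcal I_T\preceq\mathcal J_T\preceq C\mathcal I_T$. Consider the two differences
$$
T^{-1}\sum W_t-\mathcal J_T,\qquad T^{-1}\sum\ddot l_t-\mathcal I_T.
$$
Both are $O_p(1)$. Lemma 4(b) handles the parts weighted by $\tau_t(\sqrt T)$, and (S10) with $b=3$ handles the rest.

Both are $o_p(1)$ as quadratic forms on $\mathcal H$. For $W_t$, and for the conditional mean of $\ddot l_t$, this follows from the ergodic theorem and monotone convergence. For $h\in\mathcal H$, the martingale part of $T^{-1}\sum h'\ddot l_th$ has conditional variance at most
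$$
CT^{-2}\sum R_t^2N_t^2\le C\max_t(N_t/\sqrt T)\sum(R_t/\sqrt T)^3=o_p(1),
$$
so it also vanishes in probability.

For a fixed vector $a$, (S12) shows that $\mathcal J_T^{-1/2}a$ and $\mathcal I_T^{-1/2}a$ are bounded, and that their components orthogonal to $\mathcal H$ tend to zero. With Lemma 2, we conclude that
$$
\mathcal J_T^{-1/2}\Big(\frac1T\sum W_t\Big)\mathcal J_T^{-1/2}\overset p\to I_p,\qquad\mathcal I_T^{-1/2}\widehat{\mathcal C}_0\mathcal I_T^{-1/2}\overset p\to I_p.\tag{S15}
$$

*Step 5: studentization.* We use Hall and Heyde (1980, Corollary 3.1 and Theorem 2.23). Suppose that a square-integrable martingale difference array satisfies the conditional Lindeberg condition, and that its total conditional variance tends to one in probability. Then its sum is asymptotically $N(0,1)$, and its sum of squares tends to one in probability.

Fix a unit vector $a$. Let $v_T=\mathcal J_T^{-1/2}a$ and $\kappa_t=\|\Delta_t[v_T]\|/\sqrt T$. By (S8) and Lemma 3, $\max_t\kappa_t=o_p(1)$. By (S6) and (S15), $\sum\kappa_t^2=O_p(1)$. Moreover, $|v_T'\dot l_t|/\sqrt T\le C\zeta_t\kappa_t$, where $\zeta_t\in L^2$ is independent of $\mathcal F_{t-1}$. The conditional Lindeberg condition follows. Square integrability is obtained by inserting the predictable indicators $1(R_t\le T)$, which all equal one with probability tending to one.

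Together with Lemma 2, this gives
$$
\mathcal J_T^{-1/2}\xi_T\overset d\to N(0,I_p),\qquad\mathcal J_T^{-1/2}\widehat{\mathcal C}_1\mathcal J_T^{-1/2}\overset p\to I_p.
$$
For positive definite $A$ and $B$,
$$
\|I-A^{-1/2}B^{1/2}\|\le\|A^{-1/2}(A-B)B^{-1/2}\|.
$$
To verify this, evaluate both matrices between eigenvectors of $A$ and $B$, and use $|1-\lambda|\le|\lambda^{-1}-\lambda|$ for $\lambda>0$. Hence $\widehat{\mathcal C}_1^{-1/2}\mathcal J_T^{1/2}\overset p\to I_p$. Now (2) follows from Lemma 2.

*Step 6: the root-$T$ limit.* By Step 5, $\mathcal I_T^{-1/2}\xi_T=O_p(1)$. So Lemma 2 and (S15) give $\sqrt T\widehat u=-\mathcal I_T^{-1}\xi_T+o_p(1)$. The matrix
$$
\Pi_T=\mathcal I_T^{-1}-H(H'\mathcal I_TH)^{-1}H'
$$
satisfies $\Pi_T\mathcal I_T\Pi_T=\Pi_T\succeq0$, and $H'\mathcal I_TH\to\mathcal C_{0,H}$.

We have $a'\mathcal I_T^{-1}a=\max_v(2a'v-v'\mathcal I_Tv)$. By (S12), the maximizers are bounded and their limit points lie in $\mathcal H$. Along a convergent subsequence, bound $\mathcal I_T$ below by $\mathcal I(x)$ and then let $x\to\infty$. This yields $\limsup_Ta'\mathcal I_T^{-1}a\le a'H\mathcal C_{0,H}^{-1}H'a$. Therefore $\Pi_T\to0$, and so $\Pi_T\mathcal I_T^{1/2}\to0$. It follows that
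$$
\sqrt T\widehat u=-H\mathcal C_{0,H}^{-1}H'\xi_T+o_p(1).
$$
Since $H'\dot l_t$ is a square-integrable stationary ergodic martingale difference, (3) follows. ∎

### S.5 Proof of Proposition 2

Let $a<1$, $u_t=(S_{1,t})_{11}$ and $v_t=a^{-2}\sum_{i\ge2}(S_{1,t})_{ii}$. By (1), $y_t=\alpha(u_t+v_t)$. Thus $(U_t)_{11}\ge\alpha u_t$, and $\sum_{i\ge2}(U_t)_{ii}\le2a^2v_t$ whenever $v_t\le u_t$.

The squared norm of row $i$ of $X_t$ is $(U_t)_{ii}\chi_{i,t}$, where $\chi_{i,t}=z_t'(V_t\otimes gg')z_t$ for a predictable unit vector $g$. With $b_t=\beta+\alpha\chi_{1,t}$, we obtain
$$
u_{t+1}\ge1+b_tu_t,\qquad v_{t+1}\le m+(\beta+2a^2\zeta_t)v_t,
$$
the second inequality holding on $\{v_t\le u_t\}$. The product $\Lambda_t=b_1\cdots b_{t-1}$ is a mean-one martingale. As in (S2), $E(\Lambda_t^{1/2}\mid\mathcal F_0)\le C\varrho^t$. Iteration and stationarity give
$$
u_t\ge u_1\Lambda_t,\qquad E(u_t/v_t)\ge\sum_{k\ge1}E(\Lambda_k/v_k).
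$$

By Assumption 2.1, we can fix $K$ so that $D=\{v_1\le K,\ u_1\ge L\}$ has positive probability for every $L$. Write $E_D$ for expectation given $D$, and let $\sigma=\inf\{t\ge1:v_t>u_t\}$. If $\beta+2a^2E\zeta_t^2<1$, the recursion for $v_t$ gives
$$
E_D(\Lambda_tv_t;\ \sigma\ge t)\le K',
$$
with $K'$ free of $t$ and $L$.

On $\{\sigma=t\}$ we have $v_t>L\Lambda_t$, so $\Lambda_t\le L^{-1/3}(\Lambda_tv_t)^{1/3}\Lambda_t^{1/3}$. Hölder's inequality yields $E_D(\Lambda_t;\ \sigma=t)\le CL^{-1/3}\varrho^t$. For large $L$, the martingale property then gives $E_D(\Lambda_k;\ \sigma\ge k)\ge1/2$ for all $k$. By Cauchy–Schwarz, $E_D(\Lambda_k/v_k)\ge1/(4K')$. Hence $E(u_t/v_t)=\infty$.

Let $\Gamma=e_2e_1'$. Take the direction $h$ with $\dot A_0=\Gamma A_0$, $\dot A_1=\Gamma A_1$ and all other components zero. Since $A_2$ is scalar, $\dot S_{1,t}=\Gamma S_{1,t}+S_{1,t}\Gamma'$. The matrix $D_1$ in (S11) is then traceless. As $\Gamma^2=0$,
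$$
\|\Delta_t[h]\|^2\ge\|D_1\|^2=2(S_{1,t})_{11}(S_{1,t}^{-1})_{22}\ge2u_t/v_t.
$$
Therefore $h\notin\mathcal H$. ∎

### S.6 Proof of Theorem 5

Let $\omega_t=\omega(R_t^2/\log T)$ and $\check u=\check\theta-\theta_0$. We have $|\omega_t-\widetilde\omega_t|\le Cr^tR_1^2$, so tildes may again be dropped. Let $\ell_T$ denote a power of $\log T$ that may change from line to line. By (S3), $\omega_t\sup_\theta\|\partial^jl_t(\theta)\|\le C\ell_T\zeta_t$ for $j\le3$.

*Step 1: a preliminary rate.* The martingale differences $\omega_t\{l_t(\theta)-l_t-k_t(\theta)\}$ and their local Lipschitz constants are at most $C\ell_T\zeta_t$. Put $b=1/(p+2)$, and take a net in $\Theta$ of mesh $T^{-b}$ with $O(T^{bp})$ points. Summing second moments over the net shows that the average of these differences is $O_p(\ell_TT^{-b})$, uniformly in $\theta$.

For some fixed $K$, almost surely for all large $T$,
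$$
\frac1T\sum\omega_tk_t(\theta)\ge\frac1T\sum1(R_t\le K)k_t(\theta)\ge c\|\theta-\theta_0\|^2\qquad(\theta\in\Theta).
$$
To see this, note that $k_t$ and its gradient vanish at $\theta_0$. By Proposition 1, the Hessian of $E\{1(R_t\le K)k_t(\theta)\}$ at $\theta_0$ is positive definite for large $K$. The uniform ergodic theorem for Hessians gives the bound on a fixed open ball. Off that ball, Assumption 3.2 and compactness make the expectation uniformly positive after $K$ is enlarged, and the uniform ergodic theorem applies again. Consequently $\|\check u\|^2=O_p(\ell_TT^{-b})$.

*Step 2: the limit law.* Redefine $\mathcal I_T=E\omega_t\ddot l_t$ and $\mathcal J_T=E\omega_t^2W_t$. Both are at least $cI$ for large $T$. By Lemma 4(a), the corresponding sample averages differ from them by $O_p(\ell_TT^{-1/2})$. Along the segment from $\theta_0$ to $\check\theta$, the averaged weighted Hessians vary by $O_p(\ell_T\|\check u\|)=o_p(1)$.

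The first-order condition therefore gives $\sqrt T\check u=O_p(\ell_T)$, and then
$$
\sqrt T\,\check{\mathcal C}_0\check u=-T^{-1/2}\sum\omega_t\dot l_t+o_p(1),\qquad\frac1T\sum\omega_t^2\|\partial l_t(\check\theta)-\dot l_t\|^2=o_p(1).
$$
Also $\omega_t\|\Delta_t[v]\|\le C\ell_T\|v\|$. Step 5 of Section S.4 now applies with $\omega_t\dot l_t$ in place of $\dot l_t$, and proves the studentized limit.

If $\alpha+\beta<1$, dominated convergence gives $\mathcal I_T\to\mathcal C_0$ and $E\{(1-\omega_t)^2\|\dot l_t\|^2\}\to0$. Hence $\sqrt T\check u=-\mathcal C_0^{-1}\xi_T+o_p(1)=\sqrt T\widehat u+o_p(1)$. ∎
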